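\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Continuity in stochastic exit time control]{A Short Proof of the Bayraktar--Song--Yang Continuity Theorem for Stochastic Exit Time Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayraktar, Song and Yang (2011) showed that the value function of a finite horizon exit time problem on a bounded $C^2$ domain is continuous if the exit cost is a smooth subsolution and, at each lateral boundary point, some control gives outward drift or normal diffusion. The dynamics are Lipschitz in space and continuous in time, and the running cost is continuous. We prove this theorem with one explicit barrier and one switch of the control. No dynamic programming, penalization, change of measure or comparison principle is used.
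\end{abstract}

\maketitle

\section{Introduction}

Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s)_{s\ge0},\P)$ with the usual conditions, carrying a $d$-dimensional $(\mathcal F_s)$-Brownian motion $W$. Let $A\subset\R^k$ be compact, and write $\mathcal A$ for the progressively measurable $A$-valued processes. A control $\alpha\in\mathcal A$ drives a state in $\R^n$ according to
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x.
\end{equation}
For a bounded open set $O\subset\R^n$, put $Q=[0,T)\times O$, and let $\Gamma=\bar Q\setminus Q$ be its parabolic boundary, which is compact. For $(t,x)\in\bar Q$, the exit time and the value function are
\begin{gather}
\tau=\inf\{s\ge t:(s,X_s)\notin Q\},\notag\\
V(t,x)=\inf_{\alpha\in\mathcal A}\E\left[\int_t^\tau\ell(s,X_s,\alpha_s)\,ds+g(\tau,X_\tau)\right].\label{eq:val}
\end{gather}
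In particular, $V=g$ on $\Gamma$.

When $\sigma$ degenerates, $V$ can be discontinuous: one path may touch $\partial O$ while a nearby path stays inside for a long time \cite[pp.~278--279]{KD01}. Fleming and Soner \cite[Theorem V.2.1]{FS06} obtain continuity when, among other conditions, some control gives outward drift at each boundary point. Bayraktar, Song and Yang \cite[Theorem 4.1]{BSY11} showed that diffusion in the normal direction may replace this drift. Their proof first shows that a path started on $\partial O$ can be made to leave $\bar O$ at once, using Girsanov's theorem, a time change, the zero-one law and a lemma from \cite{FS06}. It then introduces penalized value functions, proves that they are continuous, and deduces their uniform convergence from Dini's theorem and the dynamic programming principle.

We prove the same theorem (Theorem~\ref{t:main}) by comparing two initial points directly. Both paths follow the same control. If the first one exits, the second is then near the boundary, and we switch it to a constant control that drives it out quickly. Beyond the well-posedness of \eqref{eq:sde}, the only probabilistic tools are It\^o's formula and the Gronwall estimate for two solutions.

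The ingredients have precedents. Following a control and then steering to the boundary is the classical argument for deterministic problems \cite[Chapter IV]{BCD97}. The closest stochastic argument is that of Lions and Menaldi \cite{LM82}, as presented by Buckdahn and Nie \cite[Lemmas 7 and 9]{BN16}: an infimum of exponential barriers bounds the gap between the exit times of two paths with the same control. In those lemmas the diffusion is nondegenerate, and each barrier works for every control. Here a barrier may work for only one control, and the gap need not be small, which is why we switch. Selecting a control by the best of finitely many semisolutions is a device of the stochastic Perron method of Bayraktar and S\^irbu \cite{BS13}; see \cite[Lemma 1]{Rok14}. By that method Rokhlin \cite{Rok14} proves interior continuity for stationary exit problems without dynamic programming, assuming a strong comparison result such as that of \cite{BR98}. The Perron construction of \cite{BS18} also rests on a comparison principle. Our contribution is to show that the hypothesis of \cite{BSY11} gives a smooth barrier on all of $\bar Q$ at each point of $\Gamma$, after which one switch proves the theorem.

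Section~\ref{sec:prelim} contains the assumptions and two standard facts. Section~\ref{sec:exit} constructs the barriers and the switch, and Section~\ref{sec:ctn} proves the theorem. The Gronwall estimate is recalled in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\sigma'$ for the transpose of $\sigma$. The following assumption is in force throughout.

\begin{asm}\label{a:main}
The functions $b$ and $\sigma$ are Borel, and there is a constant $K$ such that for all $t\in[0,T]$, $x,y\in\R^n$ and $a\in A$:
\begin{enumerate}
\item $\|b(t,x,a)-b(t,y,a)\|+\|\sigma(t,x,a)-\sigma(t,y,a)\|\le K\|x-y\|$;
\item $\|b(t,x,a)\|+\|\sigma(t,x,a)\|\le K(1+\|x\|)$;
\item $\ell$ and $g$ are continuous;
\item $b(\cdot,x,a)$ and $\sigma(\cdot,x,a)$ are continuous.
\end{enumerate}
\end{asm}

Continuity in time is not listed in \cite[Assumption 2.1]{BSY11}, but it is used in the proof of Proposition 3.1 there, and the theorem is false if (4) is omitted; see Example~\ref{e:main}(i). We do not need the Lipschitz and growth conditions that \cite{BSY11} imposes on $\ell$ and $g$.

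By (1) and (2), equation \eqref{eq:sde} has a pathwise unique strong solution. To compare different initial times, we hold each path at its initial point until it starts. The \emph{path from $z=(t,x)$ under $\alpha$} is thus
\[
Z_s=(s\vee t,\,X_{s\vee t}),\qquad 0\le s\le T.
\]
Note that $Z_\tau\in\Gamma$. If $Z^1$ and $Z^2$ are the paths from $(t_1,x_1),(t_2,x_2)\in\bar Q$ under the same control, then
\begin{equation}\label{eq:stab}
\E\sup_{0\le s\le T}\|Z^1_s-Z^2_s\|\le C_0\bigl(\|x_1-x_2\|+|t_1-t_2|^{1/2}\bigr),
\end{equation}
where $C_0$ depends on neither the control nor the two points; see \cite[Section 2.5]{Kry80} or the Appendix.

For $\varphi\in C^{1,2}([0,T]\times\R^n)$, set
\[
L^a_t\varphi=b(t,x,a)\cdot D\varphi+\tfrac12\tr\bigl(\sigma\sigma'(t,x,a)D^2\varphi\bigr),\qquad
G^a\varphi=\varphi_t+L^a_t\varphi,
\]
where $D$ acts on $x$. Since $\sigma'D\varphi$ is bounded on $\bar Q\times A$, It\^o's formula gives, for every stopping time $\theta$ with $t\le\theta\le\tau$,
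\begin{equation}\label{eq:ito}
\E[\varphi(Z_\tau)\mid\mathcal F_\theta]=\varphi(Z_\theta)+\E\left[\int_\theta^\tau G^{\alpha_s}\varphi(Z_s)\,ds\;\middle|\;\mathcal F_\theta\right].
\end{equation}

\section{Forcing an exit near the boundary of the domain}\label{sec:exit}

Let $\hat\rho(x)=\dist(x,\bar O)-\dist(x,O^c)$ be the signed distance. If $\partial O\in C^2$, then $\hat\rho$ is $C^2$ near $\partial O$ \cite[Lemma 14.16]{GT01}. The boundary condition of \cite{BSY11} asks that for each $(t,x)\in[0,T)\times\partial O$ there be an $a\in A$ with
\begin{equation}\label{eq:bc}
\max\bigl\{L^a_t\hat\rho(x),\ \|\sigma'(t,x,a)D\hat\rho(x)\|\bigr\}>0.
\end{equation}
We show that a path near $\Gamma$ can then be driven out in a short expected time.

\begin{prop}\label{p:exit}
Suppose that $\partial O\in C^2$ and that at each point of $[0,T)\times\partial O$ some $a\in A$ satisfies \eqref{eq:bc}. For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $Z$ be the path from $(t,x)\in\bar Q$ under $\alpha\in\mathcal A$, and let $\theta$ be a stopping time with $t\le\theta\le\tau$. Then there is a control $\beta\in\mathcal A$, equal to $\alpha$ on $[0,\theta)$, whose path from $(t,x)$ equals $Z$ on $[0,\theta]$ and whose exit time $\tau^\beta\ge\theta$ satisfies
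\[
\E[\tau^\beta-\theta]\le\varepsilon+C\,\E\dist(Z_\theta,\Gamma).
\]
\end{prop}

The proof uses a variant of Hopf's exponential barrier. A factor depending on time makes the barrier valid on all of $\bar Q$, so the path never has to be localized.

\begin{lem}\label{l:barrier}
Under the hypotheses of Proposition~\ref{p:exit}, for every $p\in\Gamma$ there are $a\in A$ and $w\in C^2(\R^{1+n})$ such that
\[
w(p)=0,\qquad w\ge0\ \text{ on }\bar Q,\qquad G^aw\le-1\ \text{ on }\bar Q.
\]
\end{lem}

\begin{proof}
Write $p=(t_0,x_0)$. If $t_0=T$, take $w=T-t$ and any $a$. Otherwise $x_0\in\partial O$, and we take $a$ from \eqref{eq:bc}. Multiplying $\hat\rho$ by a cutoff gives $\rho\in C^2(\R^n)$ with $\rho=\hat\rho$ near $\partial O$ and $\rho\le0$ on $\bar O$. For $\lambda>0$ and $z=(t,x)$, put
\[
v(z)=1-e^{\lambda\rho(x)}+\|z-p\|^4.
\]
Then $v(p)=0$, $v(z)\ge\|z-p\|^4$ on $\bar Q$, and
\[
G^av(p)=-\lambda L^a_{t_0}\rho(x_0)-\tfrac12\lambda^2\|\sigma'(p,a)D\rho(x_0)\|^2.
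\]
By \eqref{eq:bc}, we can fix $\lambda$ so large that this is negative. By continuity there are $c,\delta>0$ such that $G^av\le-c$ at the points of $\bar Q$ within distance $\delta$ of $p$. On the rest of $\bar Q$, we have $v\ge\delta^4$ and $G^av$ is bounded. Hence $G^av-\kappa v\le-c$ on all of $\bar Q$ for some large $\kappa>0$. The function $w=c^{-1}e^{\kappa(T-t)}v$ has the required properties, since
\[
G^aw=c^{-1}e^{\kappa(T-t)}(G^av-\kappa v)\le-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exit}]
The open sets $\{w<\varepsilon\}$, with $w$ from Lemma~\ref{l:barrier}, cover $\Gamma$. Choose pairs $(a_1,w_1),\dots,(a_N,w_N)$ that give a finite subcover, and let $C$ be a common Lipschitz constant of the $w_i$ on $\bar Q$. Then
\begin{equation}\label{eq:min}
\min_i w_i(z)\le\varepsilon+C\dist(z,\Gamma),\qquad z\in\bar Q.
\end{equation}
Let $I$ be the first index minimizing $w_i(Z_\theta)$. Set $\beta_s=\alpha_s$ for $s<\theta$ and $\beta_s=a_I$ for $s\ge\theta$. As $I$ is $\mathcal F_\theta$-measurable, $\beta\in\mathcal A$. By pathwise uniqueness its path $Z^\beta$ equals $Z$ on $[0,\theta]$, so $\tau^\beta\ge\theta$. Apply \eqref{eq:ito} to $Z^\beta$ and $w_i$, integrate over $\{I=i\}$, and sum over $i$. This gives
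\[
0\le\E\,w_I(Z^\beta_{\tau^\beta})\le\E\,w_I(Z_\theta)-\E[\tau^\beta-\theta],
\]
and \eqref{eq:min} completes the proof.
\end{proof}

\section{Continuity of the value function}\label{sec:ctn}

\begin{thm}[{\cite[Theorem 4.1]{BSY11}}]\label{t:main}
In addition to Assumption~\ref{a:main}, suppose that
\begin{enumerate}
\item $\partial O\in C^2$;
\item at each point of $[0,T)\times\partial O$, some $a\in A$ satisfies \eqref{eq:bc};
\item for some function $u$ vanishing on $\Gamma$, for instance $u=0$, we have $u+g\in C^{1,2}([0,T]\times\R^n)$ and
\begin{equation}\label{eq:sub}
\inf_{a\in A}\{G^a(u+g)(t,x)+\ell(t,x,a)\}\ge0,\qquad (t,x)\in\bar Q.
\end{equation}
\end{enumerate}
Then $V\in C(\bar Q)$.
\end{thm}

\begin{rem}
In \cite{BSY11}, inequality \eqref{eq:sub} is required on all of $[0,T]\times\R^n$. The statement there does not specify $u$, and the proof takes $u=0$. Some restriction on $u$ is necessary; see Example~\ref{e:main}(ii).
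\end{rem}

\begin{proof}
\textbf{(i)} We first remove the exit cost, as in \cite{BSY11}. Put $\varphi=u+g$ and $f(z,a)=\ell(z,a)+G^a\varphi(z)$. Since $\varphi=g$ on $\Gamma$, formula \eqref{eq:ito} with $\theta=t$ gives
\[
U(z):=V(z)-\varphi(z)=\inf_{\alpha\in\mathcal A}\E\int_t^\tau f(Z_s,\alpha_s)\,ds.
\]
On $\bar Q\times A$, the function $\ell$ and the derivatives of $\varphi$ are uniformly continuous, while $b$ and $\sigma$ are bounded and Lipschitz in $x$. So $f$ is bounded there, and uniformly continuous in $x$, uniformly in $(t,a)$. By \eqref{eq:sub}, $0\le f\le M$ for some constant $M$. Fix $\varepsilon>0$, take $C$ from Proposition~\ref{p:exit}, and enlarge it so that
\begin{equation}\label{eq:mod}
|f(s,x,a)-f(s,y,a)|\le\varepsilon+C\|x-y\|,\qquad s\in[0,T],\ x,y\in\bar O,\ a\in A.
\end{equation}

\noindent\textbf{(ii)} Let $Z^1,Z^2$ be the paths from $z_1=(t_1,x_1)$ and $z_2=(t_2,x_2)$ in $\bar Q$ under the same $\alpha\in\mathcal A$, with exit times $\tau_1,\tau_2$. Put
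\[
\Delta=\sup_{0\le s\le T}\|Z^1_s-Z^2_s\|,\qquad \theta=(\tau_1\vee t_2)\wedge\tau_2.
\]
Either $\theta=\tau_2$ and $Z^2_\theta\in\Gamma$, or $Z^2_\theta=Z^2_{\tau_1}$, which is within $\Delta$ of $Z^1_{\tau_1}\in\Gamma$. In both cases $\dist(Z^2_\theta,\Gamma)\le\Delta$. Using from $z_2$ the control $\beta$ of Proposition~\ref{p:exit}, we obtain
\[
U(z_2)\le\E\int_{t_2}^\theta f(Z^2_s,\alpha_s)\,ds+M(\varepsilon+C\,\E\Delta).
\]
Every $s\in[t_2,\theta)$ is less than $\tau_1$. Hence $[t_2,\theta)$ lies in $[t_1,\tau_1)$, except for an interval of length at most $|t_1-t_2|$. By \eqref{eq:mod} and $0\le f\le M$,
\[
\int_{t_2}^\theta f(Z^2_s,\alpha_s)\,ds\le\int_{t_1}^{\tau_1}f(Z^1_s,\alpha_s)\,ds+T(\varepsilon+C\Delta)+M|t_1-t_2|.
\]
Combine the last two inequalities with \eqref{eq:stab} and take the infimum over $\alpha$:
\[
U(z_2)-U(z_1)\le(M+T)\Bigl[\varepsilon+CC_0\bigl(\|x_1-x_2\|+|t_1-t_2|^{1/2}\bigr)\Bigr]+M|t_1-t_2|.
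\]
The same bound holds with $z_1$ and $z_2$ exchanged. Since $\varepsilon$ is arbitrary and $M$ does not depend on it, $U$ is uniformly continuous on $\bar Q$, and so is $V=U+\varphi$.
\end{proof}

\begin{rem}
The smoothness of $\partial O$ served only to produce $\rho$ in Lemma~\ref{l:barrier}. Hypotheses (1) and (2) of the theorem can therefore be replaced by the following one. For each $(t,x)\in[0,T)\times\partial O$ there are $a\in A$ and $\rho\in C^2(\R^n)$ such that $\rho(x)=0$, $\rho\le0$ on $\bar O$, and \eqref{eq:bc} holds with $\rho$ in place of $\hat\rho$. This allows domains with corners.
\end{rem}

We close by showing why the two conventions left implicit in \cite{BSY11} cannot be omitted.

\begin{exm}\label{e:main}
Let $n=d=1$, $O=(-1,1)$ and $T=1/2$.

\smallskip
\noindent\textbf{(i)} \emph{Continuity in time.} Take $\ell=1$, $g=u=0$, $b=-1$, and $\sigma(s)=s$ for $s>0$, with $\sigma(0)=1$. As $\sigma$ never vanishes, all hypotheses of Theorem~\ref{t:main} hold except Assumption~\ref{a:main}(4). Starting from $(0,x)$ with $0<x<1$,
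\[
X_s=x-s+sW_s-\int_0^sW_r\,dr.
\]
The event $B=\{\sup_{s\le T}|W_s|\le1/4\}$ has positive probability. On $B$ we have $x-3s/2\le X_s\le x-s/2$, and so $\tau=T$. Thus $V(0,x)\ge\P(B)/2$ for all such $x$, whereas $V(0,1)=0$.

\smallskip
\noindent\textbf{(ii)} \emph{The boundary values of $u$.} Take $A=[-1,1]$, $b=a$, $\sigma=0$, $\ell=-2$ and $g=u=t$. All hypotheses hold, except that $u$ does not vanish on $\Gamma$. The cost is $2t-\tau$, so $\alpha=0$ is optimal and $V=2t-T$ in $Q$. Since $V=t$ on $\Gamma$, it is discontinuous on $[0,T)\times\partial O$.
\end{exm}

\section{Appendix}

\subsection{Proof of \eqref{eq:stab}}
Let $t_1\le t_2$, and set $X^i_s=x_i$ for $s\le t_i$. By linear growth, $\E\sup_{s\le T}\|X^i_s\|^2$ is bounded uniformly over controls and initial points in $\bar Q$. The drift and diffusion coefficients of $X^1-X^2$ vanish before $t_1$. They are bounded by $K(1+\|X^1_r\|)$ for $r\in[t_1,t_2)$, and by $K\|X^1_r-X^2_r\|$ for $r\ge t_2$. By the Cauchy--Schwarz and Doob inequalities, $m(s)=\E\sup_{r\le s}\|X^1_r-X^2_r\|^2$ satisfies
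\[
m(s)\le C_1\left(\|x_1-x_2\|^2+t_2-t_1+\int_0^sm(r)\,dr\right),
\]
with $C_1$ depending only on $K$, $T$ and $O$. Gronwall's lemma gives $m(T)\le C_1e^{C_1T}(\|x_1-x_2\|^2+t_2-t_1)$. The time coordinates of $Z^1$ and $Z^2$ differ by at most $t_2-t_1\le\sqrt{T(t_2-t_1)}$, and \eqref{eq:stab} follows. \qed

\end{document}
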